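# On the optimal linear convergence of inexact Uzawa methods for deterministic Federated Learning over networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic Federated Learning, viewed as an inexact Uzawa method, is known to converge linearly when the number of local gradient steps is large enough. We modify the iteration so that one step suffices, replace the server by any consensus matrix with condition number $\chi$, and determine the best possible convergence factor. For smooth strongly convex objectives with condition number $\kappa\ge4$, one gradient and one communication per round give every factor above
$$\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\Big\}.$$
No linear-span method with these resources guarantees a smaller factor, and the second term persists even with exact local solves. We also find the optimal factor for rounds with $n$ gradients and $m$ communications, for every $m$ and every $n\ne2$, and for $n=2$ outside an explicit range.

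## 1 Introduction

In Federated Learning, $N$ clients train a common model while keeping their data private. Client $i$ owns a function $f_i:\mathbb R^d\to\mathbb R$, which is $\lambda$-strongly convex and $L$-smooth, with $\kappa=L/\lambda>1$. The consensus formulation is
$$\min_{WX=0}\ F(X):=\sum_{i=1}^N f_i(X^i),\qquad X=(X^1,\dots,X^N).\tag{1}$$
Here $W=W_0\otimes I$, where $W_0$ is symmetric, its null space consists of the constant vectors, and its other eigenvalues lie in $[1/\chi,1]$. One multiplication by $W$ is one communication. For a central server, $W=I-P_Z$, where $P_Z$ averages over the clients, and $\chi=1$. For a peer-to-peer network, $W_0$ is a scaled graph Laplacian.

Since communication is expensive, methods such as SCAFFOLD [6] and ProxSkip [11] take several corrected gradient steps between communications. The paper [1] treats the server case as an inexact Uzawa method with penalty $r\ge0$ and $n$ steps of gradient descent (GD). Its main result, Theorem 3, states the convergence factor
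$$\sqrt{\Big(\frac r{r+\lambda}\Big)^2+\Big(\frac{L-\lambda}{2r+L+\lambda}\Big)^2}+2\Big(\frac{L-\lambda}{2r+L+\lambda}\Big)^n .\tag{2}$$
This is never better than $1-O(1/\kappa)$. For $r=0$, it is below one only when $n$ is at least of order $\kappa\log\kappa$.

Other analyses with a fixed number of local steps appear in [2, 10], and [16] obtains $O(\sqrt\kappa\log\frac1\varepsilon)$ server rounds with about $\kappa^{1/4}$ local steps each. For general $\chi$, the optimal orders are $\sqrt{\kappa\chi}\log\frac1\varepsilon$ communications and $\sqrt\kappa\log\frac1\varepsilon$ gradients [18, 7, 17]. These results determine the exponent of the rate only up to a constant.

To describe the known sharp factors, put
$$R(t)=\frac{\sqrt t-1}{\sqrt t+1}.$$
Without constraints, the optimal factor per gradient is $1-1/\sqrt\kappa$ [19, 4]. With a server and exact local solves, FedSplit attains $R(\kappa)$ [14]. For quadratic $F$ and exact solves, Polyak's momentum [15] on the multiplier has asymptotic factor $R(\kappa\chi)$, but that method can fail on other convex functions [9]. For general $F$, the method of [19] applied to the dual problem gives $1-1/\sqrt{\kappa\chi}$, again with exact solves.

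Let $\rho_*(n,m)$ be the optimal factor per round when a round has $n$ gradient evaluations followed by $m$ communications; §4.1 gives the precise definition. Set
$$\chi_m=\coth^2\big(m\operatorname{artanh}\chi^{-1/2}\big),$$
so that $\chi_1=\chi$, with the convention $\chi_m=1$ when $\chi=1$. Our main result, Theorem 3, is
$$\rho_*(n,m)=\begin{cases}\max\{1-1/\sqrt\kappa,\ R(\kappa\chi_m)\},& n=1,\ \kappa\ge4,\\ R(\kappa\chi_m),& n=2,\ \min\{\kappa,\chi_m\}\ge2,\\ R(\kappa\chi_m),& 3\le n\le\infty.\end{cases}\tag{3}$$
The upper bounds come from an explicit inexact Uzawa method. In particular, if $\kappa,\chi\ge4$ and $m=1$, a single gradient per round is as good as an exact local solve. The exponent is then about twice that of $1-1/\sqrt{\kappa\chi}$ for large $\kappa\chi$. To our knowledge, the optimal factor for $\chi>1$ was not known even with exact solves.

Our method differs from that of [1]. The multiplier has momentum, each client keeps its own proximal center, and the local solver is warm-started and returns an average. We make no claim about the unmodified iteration.

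The method is formulated in §2 and analyzed in §3. The lower bounds are proved in §4. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The solution $X_*$ of (1) and its multiplier $H_*$ are characterized by
$$WX_*=0,\qquad H_*=\nabla F(X_*)\in\operatorname{Range}(W).$$

## 2 Inexact Uzawa formulation over a network

### 2.1 Preliminaries on convex functions

Define
$$p(Y)=\frac{LY-\nabla F(Y)}{L-\lambda},\qquad q(Y)=\frac{\nabla F(Y)-\lambda Y}{L-\lambda}.$$
One local gradient evaluation gives both vectors. With $p_*=p(X_*)$ and $q_*=q(X_*)$, we have
$$X_*=p_*+q_*,\qquad H_*=\lambda(p_*+\kappa q_*).\tag{4}$$
The following is a form of the weighted off-by-one inequality of [9], which also underlies [19].

**Lemma 1.** *There is a function $D$ with $0\le D(Y)\le\frac12\|Y-X_*\|^2$ such that, for all $Y,Y'$ and $t\in[0,1]$,*
$$D(Y)-tD(Y')\le\big\langle q(Y)-q_*,\ p(Y)-p_*-t\,(p(Y')-p_*)\big\rangle.\tag{5}$$
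*The same holds, with another function $D$, when $p$ and $q$ are exchanged.*

*Proof.* Let $\Phi=(F-\frac\lambda2\|\cdot\|^2)/(L-\lambda)$. Both $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are convex, so both are $1$-smooth. Their gradients are $q$ and $p$. By [12, Theorem 2.1.5],
$$B(Y,Y'):=\Phi(Y)-\Phi(Y')-\langle q(Y'),Y-Y'\rangle-\tfrac12\|q(Y)-q(Y')\|^2$$
lies between $0$ and $\frac12\|Y-Y'\|^2$. With $\psi=\Phi-\frac12\|q\|^2$, we can write
$$B(Y,Y')=\psi(Y)-\psi(Y')-\langle q(Y'),p(Y)-p(Y')\rangle .$$
Take $D(Y)=B(Y,X_*)$. By the last formula, the right side of (5) minus the left side equals $tB(Y',Y)+(1-t)B(X_*,Y)\ge0$. For the second statement, replace $\Phi$ by $\frac12\|\cdot\|^2-\Phi$. □

### 2.2 The Uzawa method with momentum

Fix a target factor $\rho\in(0,1)$ and a multiplier step $\omega>0$, and put
$$a=\frac{1-\rho}{1+\rho},\qquad s=a\kappa .$$

**Algorithm 1.** Choose $Z_0$ and $H_{-1}=H_0\in\operatorname{Range}(W)$. For $k=0,1,2,\dots$:

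1. Set $U_k=(1-a)Z_k+aH_k/\lambda$, and solve exactly or approximately the local equation
$$p(Y)+s\,q(Y)=U_k.\tag{6}$$
The solver returns approximations $\bar p_k,\bar q_k$ of $p(Y),q(Y)$ with $\bar p_k+s\bar q_k=U_k$.

2. Update the local variables:
$$X_{k+1}=H_k/\lambda-(\kappa-1)\bar q_k,\qquad Z_{k+1}=\rho Z_k+(1-\rho)(X_{k+1}-\bar q_k).$$

3. Communicate and update the multiplier:
$$H_{k+1}=H_k+\rho^2(H_k-H_{k-1})-\omega WX_{k+1}.$$

Equation (6) separates over the clients. It has a unique solution, since $p+sq$ is the gradient of a strongly convex function. For $s>1$, it is the optimality condition of the augmented local functional
$$G(Y)=F(Y)+\frac r2\|Y\|^2-\frac{L+r}{s}\langle U_k,Y\rangle,\qquad r=\frac{L-\lambda s}{s-1}>0.\tag{7}$$
In the limiting case $\rho=0$, it reads $\nabla F(Y)=H_k$, and an exact solve gives the classical Uzawa method.

We use the errors
$$z_k=Z_k-p_*,\quad h_k=(H_k-H_*)/\lambda,\quad e_k=\bar q_k-q_*,\quad v_k=\bar p_k-p_*,$$
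and require one property of the local solver.

**Assumption 2.1.** There are $\delta\in[0,1)$ and numbers $D_k\ge0$ such that
$$D_{k+1}-\delta D_k\le(1-\delta)\langle e_k,v_k\rangle\qquad\text{for all }k\ge0.$$

The parameters will satisfy
$$\chi L(1-\rho)^2<\omega<\lambda(1+\rho)^2.\tag{8}$$
Such an $\omega$ exists exactly when $a^2\kappa\chi<1$, that is, when $\rho>R(\kappa\chi)$.

The key step is an energy identity that holds whatever the solver returns. The idea of designing the linear part of an algorithm to satisfy such a relation comes from the control approach of [9, 13].

**Lemma 2.** *Assume (8). There is a quadratic form $V$ such that $V_k=V(z_k,h_k,h_{k-1})$ satisfies*
$$V_{k+1}=\rho^2V_k-(1-\rho^2)\langle e_k,v_k\rangle.\tag{9}$$
*Moreover, $V_k$ is bounded above and below by positive multiples of $\|z_k\|^2+\|h_k\|^2+\|h_{k-1}\|^2$. These constants depend only on $\kappa,\chi,\rho$ and $\omega/\lambda$.*

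*Proof.* By (4), we have $X_{k+1}-X_*=h_k-(\kappa-1)e_k$ and $v_k=(1-a)z_k+a(h_k-\kappa e_k)$. Hence
$$z_{k+1}-\rho z_k=(1-\rho)(h_k-\kappa e_k),\qquad z_{k+1}+\rho z_k=(1+\rho)v_k,\tag{10}$$
$$h_{k+1}=(1+\rho^2)h_k-\rho^2h_{k-1}-\tfrac\omega\lambda W\big(h_k-(\kappa-1)e_k\big).\tag{11}$$
We project these relations onto an eigenspace of $\frac\omega\lambda W$ with eigenvalue $\mu$, and define $V$ there. The lemma then follows by summing over the eigenspaces.

Suppose $\mu=0$. The component of $h_k$ vanishes, because $H_k,H_*\in\operatorname{Range}(W)$. The inner product of the two relations in (10) gives (9) with $V_k=\|z_k\|^2/\kappa$.

Suppose $\mu>0$. By (8),
$$\Omega:=\mu-(1-\rho)^2\in(0,4\rho),\qquad \Gamma:=\mu-\kappa(1-\rho)^2>0.$$
Put $d_k=h_k-\rho h_{k-1}$ and $g_k=h_{k+1}-\rho^2h_{k-1}$. By (11),
$$d_{k+1}-\rho d_k=-\Omega h_k+(\kappa-1)\mu e_k,\qquad d_{k+1}+\rho d_k=g_k.\tag{12}$$
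Therefore $E_k:=\|d_k\|^2+\Omega\langle h_k,h_{k-1}\rangle$ satisfies
$$E_{k+1}-\rho^2E_k=\langle d_{k+1}-\rho d_k+\Omega h_k,\ g_k\rangle=(\kappa-1)\mu\langle e_k,g_k\rangle.\tag{13}$$

Next put $y_k=\Omega z_k+(1-\rho)d_k$. From (10) and (12),
$$y_{k+1}-\rho y_k=-(1-\rho)\Gamma e_k,\qquad y_{k+1}+\rho y_k=(1+\rho)\Omega v_k+(1-\rho)g_k.$$
Their inner product is
$$\|y_{k+1}\|^2-\rho^2\|y_k\|^2=-\Gamma\big[(1-\rho^2)\Omega\langle e_k,v_k\rangle+(1-\rho)^2\langle e_k,g_k\rangle\big].\tag{14}$$
By (13) and (14), the identity (9) holds for
$$V_k=\frac1\Omega\Big(\frac{\|y_k\|^2}{\Gamma}+\frac{(1-\rho)^2}{(\kappa-1)\mu}E_k\Big).$$

Finally,
$$E_k=\Big(1-\frac\Omega{4\rho}\Big)\|h_k-\rho h_{k-1}\|^2+\frac\Omega{4\rho}\|h_k+\rho h_{k-1}\|^2,$$
so $V$ is positive definite. Its coefficients are continuous in $\mu$ on the compact interval $[\omega/(\lambda\chi),\omega/\lambda]$, which gives the uniform bounds. □

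## 3 Convergence analysis of Algorithm 1

### 3.1 Linear convergence with exact or inexact local solves

**Theorem 1.** *Assume (8), and let Assumption 2.1 hold with $\delta\le\rho^2$. Then*
$$\Psi_k:=V_k+\frac{1-\rho^2}{1-\delta}D_k\quad\text{satisfies}\quad\Psi_{k+1}\le\rho^2\Psi_k.$$
*Consequently, with $C$ depending only on $\kappa,\chi,\rho$ and $\omega/\lambda$,*
$$\|X_{k+1}-X_*\|+\|h_k\|\le C\rho^k\big(\|z_0\|+\|h_0\|+\sqrt{D_0}\big).\tag{15}$$
*The exact solver satisfies the assumption with $\delta=0$ and $D_k=0$.*

*Proof.* Multiply the inequality of Assumption 2.1 by $(1-\rho^2)/(1-\delta)$ and add (9). The inner products cancel, and $\delta\le\rho^2$ gives $\Psi_{k+1}\le\rho^2\Psi_k$.

By Lemma 2, $\|z_k\|$ and $\|h_k\|$ obey a bound of the form (15). So does $\|e_k\|$, by the first relation in (10). Hence so does $X_{k+1}-X_*=h_k-(\kappa-1)e_k$.

For the exact solver, Lemma 1 with $t=0$ gives $\langle e_k,v_k\rangle\ge0$. □

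### 3.2 Linear convergence with $n$ gradient steps

Set $\theta=1-\min\{s,1/s\}\in[0,1)$. It suffices to describe and analyze the solvers for $s\ge1$. If $s<1$, write (6) as $q(Y)+s^{-1}p(Y)=U_k/s$, exchange $p$ with $q$, and replace $(s,U_k)$ by $(1/s,U_k/s)$. Lemma 1 and Assumption 2.1 are invariant under this exchange.

Let $s\ge1$. The solver starts at the point $Y^{(0)}=Y_k$ where it stopped in the previous round, with $Y_0$ arbitrary. Write
$$b=(1-\theta)U_k,\qquad p_j=p(Y^{(j)}),\qquad q_j=q(Y^{(j)}).$$
The *$n$-step solver* is
$$Y^{(j)}=\theta p_{j-1}+b\quad(1\le j\le n),\qquad \bar q_k=\frac{\sum_{j=1}^n\theta^{n-j}q_j}{\sum_{j=1}^n\theta^{n-j}},\tag{16}$$
with $\bar p_k=U_k-s\bar q_k$ and $Y_{k+1}=Y^{(n)}$. For $s>1$, the recursion is GD on (7) with step $1/(L+r)$. After one initial gradient at $Y_0$, it needs $n$ gradients per round.

In the next two proofs, $\tilde p_j=p_j-p_*$, $\tilde q_j=q_j-q_*$, $\tilde b=b-(1-\theta)p_*-q_*$ and $D^{(j)}=D(Y^{(j)})$. Since $(1-\theta)s=1$,
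$$\tilde b-e_k=(1-\theta)v_k.\tag{17}$$

**Lemma 3.** *The solver (16) satisfies Assumption 2.1 with $\delta=\theta^n$ and $D_k=D(Y_k)$.*

*Proof.* From $Y^{(j)}=p_j+q_j$ we get $\tilde p_j-\theta\tilde p_{j-1}=\tilde b-\tilde q_j$. Lemma 1 then gives
$$D^{(j)}-\theta D^{(j-1)}\le\langle\tilde q_j,\tilde b-\tilde q_j\rangle.$$
Multiply by $\theta^{n-j}$ and sum over $j$. The right side is concave in $\tilde q_j$, so
$$D^{(n)}-\theta^nD^{(0)}\le\frac{1-\theta^n}{1-\theta}\langle e_k,\tilde b-e_k\rangle.$$
Now apply (17). □

Inner iterations that return an average and carry over their last point also occur in gradient sliding [8]. Here a small change gives the effect of four steps with three gradients. The *corrected three-step solver* is
$$\begin{gathered}Y^{(1)}=\theta p_0+b,\qquad Y^{(2)}=\theta^2p_1+(1+\theta)b-\theta q_1,\\ Y^{(3)}=\theta p_2+b-\theta^2(q_2-q_1),\qquad \bar q_k=\frac{\theta^3q_1+(\theta+\theta^2)q_2+q_3}{T},\end{gathered}\tag{18}$$
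where $T=1+\theta+\theta^2+\theta^3$. Again $\bar p_k=U_k-s\bar q_k$ and $Y_{k+1}=Y^{(3)}$.

**Lemma 4.** *The solver (18) satisfies Assumption 2.1 with $\delta=\theta^4$ and $D_k=D(Y_k)$.*

*Proof.* Lemma 1 gives
$$\begin{aligned}D^{(1)}-\theta D^{(0)}&\le\langle\tilde q_1,\ \tilde b-\tilde q_1\rangle,\\ D^{(2)}-\theta^2D^{(1)}&\le\langle\tilde q_2,\ (1+\theta)\tilde b-\theta\tilde q_1-\tilde q_2\rangle,\\ D^{(3)}-\theta D^{(2)}&\le\langle\tilde q_3,\ \tilde b-\theta^2(\tilde q_2-\tilde q_1)-\tilde q_3\rangle.\end{aligned}$$
Adding these with weights $\theta^3,\theta,1$ yields $D^{(3)}-\theta^4D^{(0)}\le T\langle e_k,\tilde b\rangle-Q(\tilde q_1,\tilde q_2,\tilde q_3)$, where
$$Q(x_1,x_2,x_3)=\theta^3\|x_1\|^2+\theta\|x_2\|^2+\|x_3\|^2+\theta^2\big(\langle x_1,x_2\rangle+\langle x_2,x_3\rangle-\langle x_1,x_3\rangle\big).$$
The form $Q$ is nonnegative, because $0\le\theta<1$ implies
$$2Q\ge\theta\|\theta x_1+x_2\|^2+\|\theta^2x_2+x_3\|^2+\|\theta^2x_1-x_3\|^2.$$
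Its symmetric matrix has row sums $\theta^3$, $\theta+\theta^2$ and $1$, which are the weights in (18). Therefore
$$Q(\tilde q_1,\tilde q_2,\tilde q_3)=T\|e_k\|^2+Q(\tilde q_1-e_k,\tilde q_2-e_k,\tilde q_3-e_k)\ge T\|e_k\|^2.$$
The claim follows from (17) and $(1-\theta)T=1-\theta^4$. □

**Theorem 2.** *Let $R(\kappa\chi)<\rho<1$, and let $\omega$ satisfy (8). Algorithm 1 obeys (15), with $D_0\le\frac12\|Y_0-X_*\|^2$, in each of the following cases:*

*(a) the solver (16) with $n=1$, if $\kappa\ge4$ and $\rho\ge1-1/\sqrt\kappa$;*

*(b) the solver (16) with $n=2$, if $\min\{\kappa,\chi\}\ge2$;*

*(c) the solver (18), or the solver (16) with $n\ge4$.*

*Proof.* By Theorem 1 and Lemmas 3 and 4, it suffices to check $\delta\le\rho^2$. From $a^2\kappa\chi<1$ we get $1/s>a\chi$, and so
$$\theta\le1-a\min\{\kappa,\chi\}.$$
Recall that $\rho=(1-a)/(1+a)$. In case (c), $\theta^2\le(1-a)^2\le\rho$. In case (b), $\theta\le1-2a\le\rho$.

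In case (a) with $s<1$, we have $\theta=1-a\kappa\le1-4a\le\rho^2$. In case (a) with $s\ge1$, the inequality $\theta\le\rho^2$ is equivalent to $s(1-\rho^2)\le1$. This holds because $s(1-\rho^2)=\kappa(1-\rho)^2$. □

**Remark 1.** If $\kappa<4$, one may increase $L$ to $4\lambda$. Thus one local step always gives linear convergence, in contrast to (2).

**Remark 2.** The proofs use neither the separability of $F$ nor the tensor form of $W$. Theorems 1 and 2 therefore hold for any consistent constraint $BX=c$ with the nonzero eigenvalues of $B^TB$ in $[1/\chi,1]$. One replaces $WX_{k+1}$ by $B^T(BX_{k+1}-c)$.

### 3.3 Several communications per round

We use Chebyshev gossip, as in [18, 7]. For $\chi>1$, let $T_m$ be the Chebyshev polynomial of degree $m$, and put
$$\xi(w)=\frac{\chi+1-2\chi w}{\chi-1},\qquad P(w)=\frac{T_m(\xi(0))-T_m(\xi(w))}{T_m(\xi(0))+1}.\tag{19}$$
Then $P(0)=0$ and $T_m(\xi(0))=\cosh(2m\operatorname{artanh}\chi^{-1/2})$. Hence $P$ maps $[1/\chi,1]$ onto $[1/\chi_m,1]$. For each $y\in[1/\chi_m,1]$, all $m$ roots of $P(w)=y$ lie in $[1/\chi,1]$. For $\chi=1$, take $P(w)=w$.

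The matrix $P(W)$ has the same null space as $W$, and applying it costs at most $m$ communications. With $P(W)$ in place of $W$, Theorem 2 holds with $\chi_m$ in place of $\chi$.

## 4 Optimality of the convergence factor

### 4.1 The class of methods

We use a linear-span model, as in [17]. A method holds a subspace $\mathcal S\subset\mathbb R^{Nd}$, initially $\{0\}$. Each round has two phases.

1. The method repeats $n$ times: choose $Y\in\mathcal S$ and adjoin $\nabla F(Y)$ to $\mathcal S$. For $n=\infty$, it may use any finite number of gradients and of exact solves $(\nabla F+rI)^{-1}(Y)$, with $r\ge0$ and $Y\in\mathcal S$.
2. The subspace $\mathcal S$ is replaced by $\mathcal S+W\mathcal S+\dots+W^m\mathcal S$.

After round $k$, the method outputs some $X_k\in\mathcal S$. Its choices are deterministic and may depend on $\lambda,L,\chi$ and all vectors computed so far. The class contains Algorithm 1 and the deterministic algorithms of [1], started at zero.

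A factor $\rho$ is *achievable* if some method satisfies
$$\|X_k-X_*\|\le C\rho^k\big(\|X_*\|+\|H_*\|/L\big)\tag{20}$$
for all $k$ and all problems (1) with the given $\lambda,L,\chi$, where $C$ is independent of $k$ and of the problem. We define $\rho_*(n,m)$ as the infimum of the achievable factors.

### 4.2 A hard quadratic functional

Fix $k\ge0$, and put $\varrho=R(\kappa\chi_m)$. We first build a chain in the style of [12, 3, 17], with coefficients chosen so that no constant is lost in the exponent. We then adapt it to $m$ communications and realize it on a network. All functionals below are $\lambda$-strongly convex and $L$-smooth.

**Lemma 5.** *There are a quadratic $\hat F$, a symmetric matrix $\hat W$ with spectrum in $\{0\}\cup[1/\chi_m,1]$, and subspaces $S_0\subset S_1\subset\cdots$ such that*
$$\nabla\hat F(S_j)\subset S_j,\qquad \hat WS_j\subset S_{j+1}.$$
*The minimizer $\hat X_*$ of $\hat F$ on $\operatorname{Null}(\hat W)$ and its multiplier $\hat H_*$ satisfy*
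$$\operatorname{dist}(\hat X_*,S_k)\ge\varrho^{k+1},\qquad\|\hat X_*\|+\|\hat H_*\|/L\le C_0,\tag{21}$$
*where $C_0$ does not depend on $k$.*

*Proof.* Let $J=2k+2$, and consider vectors with blocks $(x_i,y_i)\in\mathbb R^2$, $0\le i\le J$. Define
$$(BX)_i=\frac{x_i-x_{i+1}}2+\frac{y_i+y_{i+1}}{2\sqrt{\chi_m}}\quad(0\le i<J),\qquad\hat W=B^TB.$$
The matrix $BB^T$ is tridiagonal, with diagonal entries $(1+\chi_m^{-1})/2$ and off-diagonal entries $(\chi_m^{-1}-1)/4$. By Gershgorin's theorem, its spectrum lies in $[1/\chi_m,1]$.

Let $A$ act as $\operatorname{diag}(\lambda,L)$ on every block, and put
$$(\hat X_*)_i=\varrho^i\,(1,-\kappa^{-1/2}),\qquad u_i=-\frac{2\lambda\varrho^{i+1}}{1-\varrho}.$$
Since $(1-\varrho)/(1+\varrho)=(\kappa\chi_m)^{-1/2}$, we have $B\hat X_*=0$. For $0<i<J$, the same relation gives
$$(B^Tu)_i=\Big(\frac{u_i-u_{i-1}}2,\frac{u_i+u_{i-1}}{2\sqrt{\chi_m}}\Big)=\lambda\varrho^i(1,-\sqrt\kappa)=(A\hat X_*)_i.$$
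Thus $c=A\hat X_*-B^Tu$ is supported on the blocks $0$ and $J$. Take $\hat F(X)=\frac12\langle AX,X\rangle-\langle c,X\rangle$. Then $\hat X_*$ is the constrained minimizer, with $\hat H_*=B^Tu$. The bound $\|B\|\le1$ and geometric summation give $C_0$.

Let $S_j$ consist of the vectors supported on the blocks with $i\le j$ or $i\ge J-j$. The two inclusions hold because $c\in S_0$, $A$ is diagonal and $\hat W$ is block tridiagonal. Every vector in $S_k$ vanishes on block $k+1$, which gives the distance bound. □

The next lemma shows that, on a suitable instance, arbitrary polynomials of degree $m$ in $W$ advance no faster than $P(W)$. Its construction is related to the polynomial mappings of [5].

**Lemma 6.** *There are a quadratic $\tilde F$, a symmetric matrix $\tilde W$ with spectrum in $\{0\}\cup[1/\chi,1]$, and subspaces $\tilde S_j$ for which (21) holds, and*
$$\nabla\tilde F(\tilde S_j)\subset\tilde S_j,\qquad g(\tilde W)\tilde S_j\subset\tilde S_{j+1}\quad\text{for every polynomial }g\text{ with }\deg g\le m.$$

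*Proof.* If $\chi=1$, then $\hat W^2=\hat W$, and Lemma 5 suffices. Let $\chi>1$.

For $y\in[1/\chi_m,1]$, let $w_1(y),\dots,w_m(y)\in[1/\chi,1]$ be the roots of $P(w)=y$, with multiplicity. Since $P(0)=0$, Vieta's formulas give $\sum_i1/w_i(y)=P'(0)/y$. Hence the weights
$$\pi_i(y)=\frac y{P'(0)\,w_i(y)}$$
are positive and sum to one.

Let $g(w)=g(0)+wg_1(w)$ have degree at most $lm$, with $l\ge1$. Then
$$\hat g(y):=\sum_i\pi_i(y)\,g(w_i(y))=g(0)+\frac y{P'(0)}\sum_ig_1(w_i(y)).$$
The first $m-1$ elementary symmetric functions of the roots do not depend on $y$, and the last is proportional to $y$. By Newton's identities, the power sum of degree $t$ is therefore a polynomial in $y$ of degree at most $\lfloor t/m\rfloor$. As $\deg g_1\le lm-1$, it follows that $\hat g$ is a polynomial with
$$\deg\hat g\le l,\qquad\hat g(0)=g(0).\tag{22}$$
This also holds for $l=0$, when $g$ is constant.

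Write $\hat W=\sum_\nu y_\nu\Pi_\nu$, with distinct $y_\nu>0$ and spectral projections $\Pi_\nu$. Let $\Pi_0$ project onto the null space. Form the orthogonal sum of $\operatorname{Range}(\Pi_0)$ and $m$ copies of each $\operatorname{Range}(\Pi_\nu)$. Let $\tilde W$ act as $0$ on the first summand and as $w_i(y_\nu)$ on the copy $(\nu,i)$. The map
$$\mathcal Ex=\Big(\Pi_0x,\ \big(\sqrt{\pi_i(y_\nu)}\,\Pi_\nu x\big)_{\nu,i}\Big)$$
is an isometry. Since $\hat g(0)=g(0)$, it satisfies
$$\mathcal E^Tg(\tilde W)\mathcal E=\hat g(\hat W).\tag{23}$$

Define $\tilde F(X)=\hat F(\mathcal E^TX)+\frac\lambda2\|X-\mathcal E\mathcal E^TX\|^2$, so that
$$\nabla\tilde F(X)=\lambda X+\mathcal E\big(\nabla\hat F(\mathcal E^TX)-\lambda\mathcal E^TX\big).\tag{24}$$
We have $\tilde W\mathcal E\hat X_*=0$ and $\nabla\tilde F(\mathcal E\hat X_*)=\mathcal E\hat H_*\in\operatorname{Range}(\tilde W)$. Thus the solution is $\mathcal E\hat X_*$, with multiplier $\mathcal E\hat H_*$.

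Finally, put
$$\tilde S_j=\{X:\ \mathcal E^Tg(\tilde W)X\in S_{j+l}\ \text{ for all }l\ge0\text{ and }\deg g\le lm\}.$$
The second inclusion of the lemma follows from this definition. By (22), (23) and Lemma 5, $\mathcal ES_j\subset\tilde S_j$. Taking $l=0$ gives $\mathcal E^T\tilde S_j\subset S_j$. These two facts and (24) prove the first inclusion. For $X\in\tilde S_k$,
$$\|X-\mathcal E\hat X_*\|\ge\|\mathcal E^TX-\hat X_*\|\ge\varrho^{k+1}.\qquad\square$$

**Lemma 7.** *There is a problem (1) on which every method of §4.1, even with $n=\infty$, satisfies*
$$\|X_k-X_*\|\ge C_0^{-1}\varrho^{k+1}\big(\|X_*\|+\|H_*\|/L\big).$$
*Moreover, $I-W_0$ is doubly stochastic. For $\chi=1$, the problem has two clients and $W=I-P_Z$.*

*Proof.* Let $w_1,\dots,w_M$ be the distinct positive eigenvalues of $\tilde W$. Denote its spectral projections by $\tilde\Pi_0,\dots,\tilde\Pi_M$, where $\tilde\Pi_0$ belongs to the eigenvalue zero. Index $N=2^M$ clients by $\epsilon\in\{\pm1\}^M$, and put
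$$O_\epsilon=\tilde\Pi_0+\sum_{j=1}^M\epsilon_j\tilde\Pi_j,\qquad f_\epsilon(x)=\tilde F(O_\epsilon x),$$
$$W_0=I-\bigotimes_{j=1}^M\begin{pmatrix}1-w_j/2&w_j/2\\w_j/2&1-w_j/2\end{pmatrix}.$$
Each $O_\epsilon$ is symmetric and orthogonal, so $f_\epsilon$ is $\lambda$-strongly convex and $L$-smooth. For $\mathcal I\subset\{1,\dots,M\}$, the function $\epsilon\mapsto\prod_{j\in\mathcal I}\epsilon_j$ is an eigenvector of $W_0$ with eigenvalue $1-\prod_{j\in\mathcal I}(1-w_j)$. These eigenvectors form a basis, and the eigenvalue lies in $[1/\chi,1]$ unless $\mathcal I$ is empty. Hence we have a problem of the form (1).

The map $\mathcal Jx=(O_\epsilon x)_\epsilon$ satisfies
$$\|\mathcal Jx\|=\sqrt N\|x\|,\qquad\nabla F(\mathcal Jx)=\mathcal J\nabla\tilde F(x),\qquad W\mathcal J=\mathcal J\tilde W.$$
It therefore carries the solution and multiplier of Lemma 6 to $X_*$ and $H_*$.

The injective affine map $\nabla F+rI$ sends the finite-dimensional space $\mathcal J\tilde S_j$ into itself, hence onto itself. So neither gradients nor exact solves leave this space. One communication phase leads into $\mathcal J\tilde S_{j+1}$. By induction, $X_k\in\mathcal J\tilde S_k$, and (21) gives the bound. □

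### 4.3 The optimal factor

For $n=1$ we also need the following result [4, Corollary 3]. Let a deterministic first-order method start at zero and make $k$ oracle calls. Consider all $\lambda$-strongly convex, $L$-smooth functions on $\mathbb R^{2k+1}$ whose minimizer has norm at most one. The worst-case distance from the output to the minimizer is at least $\kappa^{-1/4}(1-1/\sqrt\kappa)^k$.

**Theorem 3.** *Let $\kappa>1$, $\chi\ge1$ and $m\ge1$. If $\kappa\ge4$, then*
$$\rho_*(1,m)=\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi_m}-1}{\sqrt{\kappa\chi_m}+1}\Big\}.$$
*If $3\le n\le\infty$, or if $n=2$ and $\min\{\kappa,\chi_m\}\ge2$, then*
$$\rho_*(n,m)=\frac{\sqrt{\kappa\chi_m}-1}{\sqrt{\kappa\chi_m}+1}.$$
*In these cases, Algorithm 1 with $P(W)$ in place of $W$ achieves every $\rho\in(\rho_*(n,m),1)$.*

*Proof.* Run the algorithm from $Y_0=Z_0=H_0=0$, spending one preliminary round on $\nabla F(Y_0)$. The initial errors in (15) are bounded by a constant times $\|X_*\|+\|H_*\|/L$. Theorem 2 and §3.3 therefore give (20) for every $\rho<1$ above the stated values.

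Conversely, let $\rho$ be achievable. Lemma 7 gives $C\rho^k\ge C_0^{-1}R(\kappa\chi_m)^{k+1}$ for every $k$. Hence $\rho\ge R(\kappa\chi_m)$, whatever the value of $n$.

For $n=1$, also take two identical clients $f_1=f_2=f$ and $W=I-P_Z$, which is admissible for every $\chi$. Then $H_*=0$, every vector in $\mathcal S$ is a consensus vector, and $W\mathcal S=\{0\}$. The method reduces to a deterministic first-order method for $f$ with one oracle call per round. The cited result gives $\rho\ge1-1/\sqrt\kappa$. □

**Corollary 1.** *Let $\kappa\ge4$ and $\chi>1$. Then $\rho_*(1,m)$ equals the unconstrained optimum $1-1/\sqrt\kappa$ if and only if*
$$m\ \ge\ \frac1{2\operatorname{artanh}\chi^{-1/2}}\,\ln\frac{3\sqrt\kappa-1}{\sqrt\kappa-1}.$$

*Proof.* The inequality $R(\kappa\chi_m)\le1-1/\sqrt\kappa$ is equivalent to $\sqrt{\chi_m}\le2-1/\sqrt\kappa$. Solving for $m$ gives the claim. □

**Remark 3.** Let $\kappa$ and $\chi$ be large. With $m=1$, reducing the error by a factor $e$ asymptotically costs $\frac12\sqrt{\kappa\chi}$ communications. With the smallest $m$ of Corollary 1, it costs the optimal $\sqrt\kappa$ gradients and $\frac{\ln3}2\sqrt{\kappa\chi}$ communications. Thus, among schedules with one gradient and a fixed $m$ per round, optimal use of gradients raises the communication cost by the factor $\ln3\approx1.10$.

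**Remark 4.** The lower bound is a worst case over networks, for methods that communicate only through $W$. A particular network may allow a faster method. The constant in (15) may grow without bound as $\rho$ decreases to $R(\kappa\chi)$. Theorem 3 does not determine the optimum for $n=1$ with $\kappa<4$, or for $n=2$ with $\min\{\kappa,\chi_m\}<2$. In those cases the lower bounds remain valid, and upper bounds follow by increasing $\kappa$ or $\chi_m$ to the stated thresholds.
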